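# The Price of Approximate Bisimulation in Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** State abstraction frees adversarial imitation learning (AIL) from the size of the state space. Xu, Li, Yu and Luo (2023) showed that $\widetilde O(XH^{3/2}/\varepsilon)$ demonstrations give imitation gap $\varepsilon$ at horizon $H$, provided that rewards, transitions and the expert all respect an abstraction with $X$ classes. We study transitions that respect it only up to total variation $\eta$. For $\eta\ge H^{-1/2}$, we prove that the minimax expert sample complexity is $\widetilde\Theta\big((\sqrt X+X\sqrt\eta)H^{3/2}/\varepsilon\big)$. Thus their rate is the optimal one when the transition condition is dropped, and even a coarse version of that condition allows a better rate. When the expert may use a second abstraction of the same size and the number of actions is bounded, we determine the complexity for every $\eta$:
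$$\widetilde\Theta\Big(\big(\sqrt X H^{3/2}+XH\sqrt{1+\min\{\eta H^2,H\}}\,\big)/\varepsilon\Big).$$
The lower bounds hold with known transitions. The upper bounds use polynomially many reward-free episodes.

## 1 Introduction

Imitation learning replaces a reward signal with demonstrations. These are usually more expensive than episodes in the environment, so the central question is how many are needed. With $X$ states, behavioral cloning needs order $XH^2/\varepsilon$, and access to the transitions reduces this to at most order $XH^{3/2}/\varepsilon$ (Rajaraman et al., 2020).

Xu et al. (2023) reach the latter rate with unknown transitions through their algorithm MB-TAIL. They also let $X$ count the classes of an abstraction. Their assumption is that states in one class have equal rewards, equal laws of the next class, and equal expert actions. The first two conditions make the abstraction a bisimulation. They use the reward condition to save demonstrations and the transition condition to save interactions.

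Exact bisimulation is a strong requirement. If the transition condition fails by $\eta$, the usual simulation argument adds an error of order
$$\omega:=\min\{\eta H^2,H\},$$
which more data does not remove. It is also unclear when $XH^{3/2}/\varepsilon$ is the right rate. The published lower bounds are $XH/\varepsilon$ and $H^{3/2}/\varepsilon$, and neither contains the product $XH^{3/2}$.

**Table 1.** Up to logarithms, each bound on the expert sample complexity has the form $(\sqrt XH^{3/2}+XH\cdot F)/\varepsilon$. The table lists $F$. "Shared" means that one abstraction serves both the model and the expert.

| Setting | Range | Lower bound | Upper bound |
|---|---|---|---|
| Shared, MB-TAIL | $\eta=0$ | | $\sqrt H$ |
| Shared, this paper | $\eta\ge H^{-1/2}$ | $\sqrt{\eta H}$ | $\sqrt{\eta H}$ |
| Shared, this paper | $H^{-2}<\eta<H^{-1/2}$ | $\sqrt{1+\eta H}$ | $\omega^{1/4}$ |
| Shared, this paper | $\eta\le H^{-2}$ | $1$ | $1$ |
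| Two abstractions, $O(1)$ actions, this paper | all $\eta$ | $\sqrt{1+\omega}$ | $\sqrt{1+\omega}$ |

**Contribution.** We show that the transition condition also governs the number of demonstrations, at the rates in Table 1.

The lower bounds rest on two constructions. In the first, information discarded by the abstraction leaks slowly into the visible dynamics. At $\eta=1$ this gives $\widetilde\Omega(XH^{3/2}/\varepsilon)$, even for an optimal expert. In the second, a hidden flag punishes the learner for leaving a prescribed action sequence. With two abstractions, $\eta=1/H$ then already forces the same bound.

The upper bounds have no error floor. They come from an unbiased estimate of the expert's value that one policy can nearly attain for all rewards at once.

The results have three limitations. For a shared abstraction, a gap of at most $H^{1/4}$ remains in the middle range of $\eta$. Our learner is not computationally efficient. Its interaction complexity also depends on the number of ground states, although Proposition 1 shows that removing this dependence costs demonstrations.

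## 2 Related Work

Rajaraman et al. (2020) introduced MIMIC-MD, on which MB-TAIL builds, and proved the $XH/\varepsilon$ lower bound. Rajaraman et al. (2021) proved the $H^{3/2}/\varepsilon$ lower bound and reduced imitation to value estimation. They also used nearly unbiased estimation for optimal experts on three states. Lemma 1 is a one-sided form of their reduction, and our $\sqrt XH^{3/2}$ term comes from widening their instance.

Later work treats general policy classes (Foster et al., 2024), realizable model classes (Li et al., 2025), regularized objectives (Zhou et al., 2026), and value realizability with an interactive expert (Viano et al., 2026). We know of no published minimax rate for imitation under approximate bisimulation. Exact and approximate abstractions for planning are studied by Li et al. (2006) and Abel et al. (2016).

Several of our tools are classical. The estimator uses the control variates of doubly robust evaluation (Jiang and Li, 2016) and a least favorable prior. Its analysis combines offset processes (Rakhlin and Sridharan, 2014), Maurey's sampling method (Pisier, 1981), and Burkholder's inequalities. Proposition 1 adapts the familiar hidden-leaf construction, used for example by Du et al. (2020).

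## 3 Background

**Episodic Markov Decision Process.** Let $(\mathcal S,\mathcal A,P,r,H,\rho)$ be a finite MDP with step-dependent transitions and rewards in $[0,1]$. Put $A=|\mathcal A|$. The return is $R_r=\sum_h r_h(s_h,a_h)$. Its mean under $\pi$ is $V^\pi(r)$, and $V^*(r)=\max_\pi V^\pi(r)$.

**Imitation Learning.** The learner receives $m$ independent trajectories of a deterministic Markov expert $\pi^{\rm E}$, which need not be optimal. It may run $n$ episodes and never observes rewards. As in the theorems of Xu et al., $r$ is fixed before the data are drawn, and we bound the gap $V^{\pi^{\rm E}}(r)-V^{\bar\pi}(r)$ of the output $\bar\pi$ with probability $1-\delta$.

Let $\phi_h,\psi_h:\mathcal S\to[X]$ be known maps. Write $x_h=\phi_h(s_h)$, and let $P^\phi_h(\cdot|s,a)$ be the law of $x_{h+1}$ given $(s_h,a_h)=(s,a)$.

**Assumption 1.** For a known $\eta\in[0,1]$ and all $h,s,s',a$:

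- If $\phi_h(s)=\phi_h(s')$, then $r_h(s,a)=r_h(s',a)$ and $\mathrm{TV}\big(P^\phi_h(\cdot|s,a),P^\phi_h(\cdot|s',a)\big)\le\eta$.
- If $\psi_h(s)=\psi_h(s')$, then $\pi^{\rm E}_h(s)=\pi^{\rm E}_h(s')$.

The abstraction is *shared* if $\psi=\phi$. Xu et al. assume the shared case with $\eta=0$.

**Notation.** Let $\delta\in(0,1/2)$ and $\iota=C\log(mXH/\delta)$ for a large absolute constant $C$. In the statements and proofs below, $\lesssim$ and $\widetilde O$ hide powers of $\iota$, while $O$ hides only absolute constants.

## 4 Warm-up: Imitation from a Value Estimate

Suppose the transitions are known. Let $\mathcal R$ be a compact convex class of rewards, and let $\widehat V(r)$ be an estimate of the expert's value that is linear in $r$. AIL solves
$$\bar\pi\in\arg\min_\pi\max_{r\in\mathcal R}\ \widehat V(r)-V^\pi(r).\tag{1}$$

**Definition 1.** The *feasibility error* is $\varepsilon_{\rm FEA}=\max_{r\in\mathcal R}\big(\widehat V(r)-V^*(r)\big)$.

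**Lemma 1.** For every $r\in\mathcal R$,
$$V^{\pi^{\rm E}}(r)-V^{\bar\pi}(r)\le V^{\pi^{\rm E}}(r)-\widehat V(r)+\varepsilon_{\rm FEA}.$$

The analysis of MB-TAIL makes the estimate accurate for all rewards. Lemma 1 requires accuracy only at the true reward. For the other rewards, it is enough that the estimate does not exceed the optimal value by much.

## 5 Main Results: AIL with Approximate Bisimulation

For convenience, take $2m$ demonstrations, split into a set $\mathcal D_0$ of size $m$ and a sequence $\tau_1,\dots,\tau_m$. We assume known transitions until Section 5.3.

### 5.1 Controlling Estimation Error

Call a state *new* at step $h$ if its $\psi_h$-class does not occur at that step in $\mathcal D_0$. Call a deterministic $\psi$-measurable expert *admissible* if it agrees with $\mathcal D_0$ and its expected number of new states per episode is at most
$$\bar N=2H\big(X+\log(1/\delta)\big)/m.$$

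Fix a prior on admissible experts. Let $\mathbb E_k$ denote expectation over a trajectory drawn from the conditional law of $\tau_k$ given $\tau_1,\dots,\tau_{k-1}$. Let $\mathcal G_h$ be generated by that trajectory up to $s_h$, and let $\mathcal G_h^+$ also include $a_h$. For a function $F$ of the trajectory, define
$$\Gamma_kF=\sum_{h=1}^H\big(\mathbb E_k[F|\mathcal G_h^+]-\mathbb E_k[F|\mathcal G_h]\big).$$
This keeps the fluctuations caused by actions and removes those caused by transitions. Our estimator is
$$\widehat V(r)=\frac1m\sum_{k=1}^m\big(\mathbb E_kR_r+(\Gamma_kR_r)(\tau_k)\big).\tag{2}$$

**Lemma 2.** The expert is admissible with probability at least $1-\delta$. Moreover, fix a prior, an expert in its support, and a reward. With probability at least $1-\delta$,
$$m\big(V^{\pi^{\rm E}}(r)-\widehat V(r)\big)\le\sqrt{8XH^3\log(1/\delta)}+2H\log(1/\delta).$$

### 5.2 Controlling Feasibility Error

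In general, let $\mathcal R$ contain all rewards $r_h(x,a)\in[0,1]$. In the shared case, keep only those that vanish outside the triples $(h,x,a)$ recorded in $\mathcal D_0$.

**Lemma 3.** Draw the expert from any prior on admissible experts, and use that prior in (2). With probability at least $1-\delta$,
$$m\,\varepsilon_{\rm FEA}\lesssim XH\cdot\begin{cases}\sqrt{A(A+\omega)}&\text{in general},\\ \sqrt{1+\eta H}+\omega^{1/4}&\text{in the shared case}.\end{cases}$$

This is the main technical step. For a reward to violate feasibility, the noise in (2) must exceed the suboptimality of the predicted trajectories. We bound the noise by half of that suboptimality plus a complexity term.

### 5.3 Controlling Reward-free Exploration Error

Following Xu et al., we obtain a model by reward-free exploration.

**Lemma 4.** Using $\mathrm{poly}(|\mathcal S|,A,H,m,1/\delta)$ episodes, one can find, with probability at least $1-\delta$, a model with two properties. It satisfies the transition condition of Assumption 1. Under every Markov policy, its trajectory law is within total variation $\delta/m$ of the true law.

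### 5.4 Combining the Bounds

**Algorithm 1.**

1. Learn a model by Lemma 4 and use it in place of the true transitions.
2. Determine the admissible experts and $\mathcal R$ from $\mathcal D_0$.
3. Draw a prior according to a minimax strategy of the finite game in Appendix A.6.
4. Form (2) and return the solution of (1).

**Theorem 1.** Under Assumption 1, Algorithm 1 uses $\mathrm{poly}(|\mathcal S|,A,H,m,1/\delta)$ episodes. With probability at least $1-\delta$,
$$V^{\pi^{\rm E}}(r)-V^{\bar\pi}(r)\lesssim\frac{\sqrt XH^{3/2}}m+\frac{XH}m\cdot\begin{cases}\sqrt{A(A+\omega)}&\text{in general},\\ \sqrt{1+\eta H}+\omega^{1/4}&\text{in the shared case}.\end{cases}$$

## 6 Lower Bounds

**Theorem 2.** Let $X,H\ge8$, $A\ge2$ and $m\ge XH$. For every learner, even one that knows $(\rho,P)$, there is an instance satisfying Assumption 1 on which, with probability at least $1/150$,
$$V^{\pi^{\rm E}}(r)-V^{\bar\pi}(r)\ge\frac cm\Big(\sqrt XH^{3/2}+XH\sqrt{1+\omega/\log H}\Big).$$
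Here $c>0$ is absolute. For shared abstractions, the same holds with $\eta H$ in place of $\omega$. In both cases, the second term is a lower bound even for optimal experts.

**Remark 1.** For bounded $A$, the general bounds in Theorems 1 and 2 match up to logarithms at every $\eta$. The shared bounds match for every $A$ if $\eta\ge H^{-1/2}$, if $\eta\le H^{-2}$, or if $X\le\sqrt H$.

With too few episodes to explore the ground states, the price is at least linear in $\omega$, up to a logarithm.

**Proposition 1.** Under the conditions of Theorem 2, let $n\ge1$ satisfy $t:=\lceil\log_2(2n+2)\rceil\le H/2$. For every learner with unknown transitions and at most $n$ episodes, there is a shared instance with $O(XHn)$ states on which the gap is at least $cXH\omega/(mt)$ with probability at least $1/32$.

## 7 Conclusion

The quality of a bisimulation affects how many demonstrations AIL needs. The rate of MB-TAIL is optimal without the transition condition, and the dependence on $\eta$ is a square root in the ranges that we determine. Closing the middle range for shared abstractions and finding an efficient learner remain open.

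## A Proof of Results in Sections 4 and 5

### A.1 Proof of Lemmas 1 and 2

Values are bilinear in rewards and occupancy measures. By the minimax theorem, the value of (1) is therefore $\varepsilon_{\rm FEA}$. This proves Lemma 1.

For admissibility, let $N_k\in[0,H]$ count the pairs $(h,\psi_h(s_h))$ first seen in the $k$-th trajectory of $\mathcal D_0$. Let $p_k$ be its conditional mean given the earlier trajectories. Then $\sum_kN_k\le XH$, and $\exp\big(\sum_{j\le k}(p_j/2-N_j)/H\big)$ is a supermartingale. Hence $\sum_kp_k\le m\bar N$ with probability at least $1-\delta$. Every $p_k$ is at least the expected number of new states, so the expert is admissible.

For the estimation bound, condition on $\tau_1,\dots,\tau_{k-1}$, and let $\mathbb E$ refer to the true expert. Let $c_h$ be the $h$-th term of $\Gamma_kR_r$. Under this expert it is $\mathcal G_h$-measurable. Put
$$v_h=\mathbb E[R_r|\mathcal G_h]-\mathbb E_k[R_r|\mathcal G_h]\in[-H,H],\qquad v_{H+1}=0.$$
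Both laws have the same transitions, so $\mathbb E[v_{h+1}|\mathcal G_h]=v_h-c_h$. For $0<\lambda\le1/(2H)$, the mean value theorem applied to $\log(1-\lambda v)$ gives
$$e^{-\lambda c_h-2\lambda^2H|c_h|}\big(1-\lambda(v_h-c_h)\big)\le1-\lambda v_h.$$
Backward induction yields
$$\mathbb E\exp\Big(-\lambda\sum_hc_h-2\lambda^2H\sum_h|c_h|\Big)\le1-\lambda\mathbb Ev_1\le e^{-\lambda(V^{\pi^{\rm E}}(r)-\mathbb E_kR_r)}.$$

A term $c_h$ vanishes if $(h,\psi_h(s_h))$ occurred in an earlier trajectory. Over all $m$ trajectories, the sum of the $|c_h|$ is thus at most $XH^2$. Iterating over $k$ and applying Markov's inequality gives, with probability at least $1-\delta$,
$$m\big(V^{\pi^{\rm E}}(r)-\widehat V(r)\big)\le2\lambda XH^3+\log(1/\delta)/\lambda.$$
Optimizing $\lambda$ proves Lemma 2. ∎

### A.2 Useful Lemmas

In A.2–A.5, the expert is drawn from the prior. A sequence $f=(f_k)_{k\le m}$ of trajectory functions is *predictable* if $f_k$ is determined by $\tau_1,\dots,\tau_{k-1}$. Write
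$$\Gamma f=(\Gamma_kf_k)_k,\qquad\mathsf Sf=\sum_kf_k(\tau_k),\qquad\mathsf Ef=\sum_k\mathbb E_kf_k,\qquad\mathsf M=\mathsf S+\mathsf E.$$

Write $F\equiv F'$ if $\Gamma F=\Gamma F'$ almost surely. Functions of $s_1$ are equivalent to zero. So is *transition noise*, meaning a $\mathcal G_{h+1}$-measurable function with mean zero given $\mathcal G_h^+$.

We use two inequalities of Burkholder (1991). Let $F$ take values in a Euclidean space, and let $g$ be a transform of its Doob martingale by multipliers in $[-1,1]$. Then $\|g\|_p\le(p-1)\|F\|_p$ for $p\ge2$, and $\gamma\,\mathbb P(|g|\ge\gamma)\le2\|F\|_1$. Both apply to $g=\Gamma_kF$.

Let $V_h^r$ be the optimal value function on ground states, and put
$$G^r=\sum_h\big(V^r_h(s_h)-r_h(s_h,a_h)-P_hV^r_{h+1}(s_h,a_h)\big),\qquad\Delta(r)=\mathsf EG^r.$$
Every summand is nonnegative, and $R_r+G^r$ equals $V_1^r(s_1)$ plus transition noise. Consequently,
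$$m\big(\widehat V(r)-V^*(r)\big)=\mathsf S\,\Gamma R_r-\Delta(r),\qquad\gamma\,\mathsf E\mathbf 1\{|\Gamma R_r|>\gamma\}\le2\Delta(r).\tag{3}$$

For predictable $f$, the variable $\exp(\mathsf Sf-\mathsf E(e^f-1))$ has mean at most one. Thus, with probability at least $1-e^{-\iota}$, every member of a given collection of at most $e^K$ such sequences satisfies
$$\mathsf Sf\le\mathsf E(e^f-1)+K+\iota.\tag{4}$$
If $\lambda|f|\le1$, applying this to $\lambda f$ gives
$$\mathsf Sf\le\mathsf Ef+\lambda\mathsf Ef^2+(K+\iota)/\lambda.\tag{5}$$
We apply (4) and (5) to $O(H\iota)$ collections. All these events hold together with probability at least $1-\delta$, and we work on their intersection.

**Lemma 5.** Let $F$ range over at most $e^K$ predictable Euclidean-valued sequences with $|F|\le b$, where $K\ge1$. Let $g=\Gamma F$, and let $\tilde g$ be its projection onto the ball of radius $6b\iota$. Then
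$$\mathsf M|g-\tilde g|\lesssim bK,\qquad\mathsf M|\tilde g|^2\le3\mathsf E|g|^2+\widetilde O(b^2K).$$

*Proof.* Burkholder's inequality gives $\mathbb E_ke^{|g_k|/(6b)}\le\sum_{p\ge0}(e/6)^p<2$. For $f=|g-\tilde g|/(6b)$, it follows that $\mathsf Ef\le\mathsf E(e^f-1)\le2me^{-\iota}\le1$. The first claim now follows from (4). For the second, apply (5) to $|\tilde g|^2$ with $\lambda=(6b\iota)^{-2}$. ∎

### A.3 Decomposing the End of a Trajectory

Fix an integer $J\ge1$. Let $\sigma$ be the step of the $J$-th new state, or $H+1$ if there is none. All value functions vanish at step $H+1$. Admissibility gives
$$N_\sigma:=\mathsf E\mathbf 1\{\sigma\le H\}\le m\bar N/J\lesssim XH/J.$$

Let $\bar P_h(\cdot|x,a)=P^\phi_h(\cdot|s,a)$ for a fixed representative $s$ of class $x$. Let $\bar V^r_h$ be the optimal values under $\bar P$. Set $W^r=\bar V^r$ if $\eta\le1/H$, and $W^r=0$ otherwise. Let $D$ bound the number of reward parameters per step, so that $D=XA$ in general and $D=X$ in the shared case.

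A *layer* with parameters $(q,b,K)$ is a sum $\sum_{v=1}^qF^r_v$ in which, as $r$ varies, each $F_v^r$ ranges over a fixed collection of at most $e^K$ predictable sequences bounded by $b$. We take $K\ge1$. The *energy* of the layer is $b^{-1}\sum_v\mathsf E(\Gamma F^r_v)^2$.

**Lemma 6.** The function $\sum_{h\ge\sigma}r_h-W^r_\sigma(x_\sigma)$ is equivalent to a sum of $O(\iota)$ layers and a remainder $F$ with $\mathsf M|\Gamma F|\le1$. Each layer has $qb=O(H)$, $K\lesssim D$, and energy $O(\Delta(r)+\omega N_\sigma)$.

*Proof.* "Rounding" means rounding down to multiples of $\zeta=1/(32mH^2)$. The remainders below total at most $5H\zeta$ pointwise. This suffices because $|\Gamma_kF|\le2H\|F\|_\infty$.

If $\eta>1/H$, use one layer with terms $\mathbf 1\{\sigma\le h\}r_h$, with $r_h$ rounded. It has $b=1$ and energy at most $HN_\sigma=\omega N_\sigma$.

Now let $\eta\le1/H$. Along a trajectory, define
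$$\bar g^r_h=\bar V^r_h(x_h)-r_h(x_h,a_h)-\bar P_h\bar V^r_{h+1}(x_h,a_h)\ge0,$$
$$p^r_h=P^\phi_h\bar V^r_{h+1}(s_h,a_h)-\bar P_h\bar V^r_{h+1}(x_h,a_h).$$
Then $|p^r_h|\le\eta H$, and telescoping gives
$$\sum_{t=h}^j\bar g^r_t=\Big[\bar V^r_h(x_h)-\sum_{t=h}^jr_t-\bar P_j\bar V^r_{j+1}(x_j,a_j)+\sum_{t=h}^{j-1}p^r_t\Big]+\text{transition noise}.\tag{6}$$

For an interval $I$, put $\bar G^r_I=\sum_{h\in I,\,h\ge\sigma}\bar g^r_h$. By (6),
$$\sum_{h\ge\sigma}r_h-\bar V^r_\sigma(x_\sigma)\equiv\sum_{h\ge\sigma}p^r_h-\bar G^r_{[H]}.$$
After rounding $\bar V^r$, the first sum on the right is a layer with $b=\eta H\le1$ and energy at most $\omega N_\sigma$. It is absent if $\eta=0$. Backward induction gives $\bar V^r_h(\phi_h(s))\le V^r_h(s)+\omega$. Taking expectations in (6) therefore gives
$$\mathsf E\bar G^r_{[H]}\le\Delta(r)+2\omega N_\sigma.\tag{7}$$

It remains to decompose $\bar G^r_{[H]}$. For $\ell=1,2,4,\dots,2^{\lceil\log_2H\rceil}$, partition $[H]$ into consecutive intervals of length $\ell$, the last possibly shorter. These partitions form a tree. For $I=[i,j]$, let
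$$d_I(r,r')=\|\bar V^r_{j+1}-\bar V^{r'}_{j+1}\|_\infty+\sum_{h\in I}\|r_h-r'_h\|_\infty.$$
Bellman updates are nonexpansive. Hence $d_I$ bounds $\|\bar V^r_h-\bar V^{r'}_h\|_\infty$ for $h\in I$, and it does not decrease when $I$ is enlarged.

The *label* of $r$ at $I$ is the rounded $\bar V^r_{j+1}$, together with the rounded $r_j$ if $\ell=1$. There are $e^{\widetilde O(D)}$ labels. Equal labels imply $d_I\le2\ell$, and $d_I\le2\zeta$ at leaves. For each $k$ and label, choose a representative that minimizes $\mathbb E_k\bar G_I^{r'}$ over the closure of the set of rewards with that label. This choice is predictable.

Let $r'$ and $r''$ represent $r$ at $I$ and at its parent, with $r''=0$ at the root. The differences $\bar G_I^{r'}-\bar G_I^{r''}$ sum over the tree to $\bar G^r_{[H]}$, up to an error of $4H\zeta$.

We have $d_I(r',r'')\le6\ell$ and $\eta H\le1$. So, for $h\in I$, the brackets in (6) for $r'$ and $r''$ differ by at most $4d_I\le24\ell$. Taking $h=\max(i,\sigma)$ shows that $\bar G_I^{r'}-\bar G_I^{r''}\equiv F_I$ for some $F_I$ with $|F_I|\le24\ell$. Each level of the tree is thus a layer with $b=24\ell$.

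To bound its energy, put $c_h=\mathbf 1\{\sigma\le h\}(\bar g^{r'}_h-\bar g^{r''}_h)$. On $\{\sigma\le h\}$, (6) gives $|\mathbb E_k[\sum_{t=h}^jc_t|\mathcal G_h^+]|\le24\ell$. Therefore
$$\mathbb E_k(\Gamma_kF_I)^2\le\mathbb E_k\Big(\sum_{h\in I}c_h\Big)^2\le2\,\mathbb E_k\sum_{h\in I}c_h\sum_{t=h}^jc_t\le48\ell\,\mathbb E_k\big(\bar G_I^{r'}+\bar G_I^{r''}\big).$$
Sum over $k$ and over the level, grouping the $r''$ terms by parent. By minimality of the representatives, the energy is at most $4\mathsf E\bar G^r_{[H]}$. Now apply (7). ∎

### A.4 Proof of Lemma 3: General Case

Take $J=1$. Actions before $\sigma$ are determined by $\mathcal D_0$, so $\sum_{h<\sigma}r_h+W^r_\sigma(x_\sigma)\equiv0$.

Let $g=\Gamma F^r_v$ come from a layer in Lemma 6. Since $\mathsf Eg=0$, Lemma 5 and (5) give, for a fixed $c\le1/(6\iota)$,
$$\mathsf Sg\le\mathsf M|g-\tilde g|+(\mathsf S-\mathsf E)\tilde g\le(c/b)\,\mathsf Eg^2+\widetilde O(bK/c).$$
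Summing over all terms and layers,
$$\mathsf S\,\Gamma R_r\le O(c\iota)\big(\Delta(r)+\omega N_\sigma\big)+\widetilde O(XAH/c).$$
Choose $c=\sqrt{A/(A+\omega)}/(C'\iota)$ with $C'$ a large constant. The claim follows from (3). ∎

### A.5 Proof of Lemma 3: Shared Case

**Step 1: the return before $\sigma$.** Let $\pi_0$ play the recorded action on recorded classes and a fixed action elsewhere. Let $Q_h$ be its transition matrix under $\bar P$, and put $Q_{i,j}=Q_i\cdots Q_{j-1}$. Let $U^r_h$ be its value function under $\bar P$, and put $\bar r_h(x)=r_h(x,\pi_{0,h}(x))$. Rewards in $\mathcal R$ vanish at new states, so $r_h(x_h,a_h)=\bar r_h(x_h)$ almost surely.

Define row vectors $\xi_t=\delta_{x_t}$ for $t\le\sigma$ and $\xi_t=\xi_{t-1}Q_{t-1}$ afterwards. For $2\le j\le H$, let $\ell_j$ be the largest power of two dividing $j-1$. With $i=j-\ell_j$, put
$$Z_j=\xi_j-\xi_iQ_{i,j}=\sum_{h=i}^{j-1}\mathbf 1\{h<\sigma\}(\delta_{x_{h+1}}-\delta_{x_h}Q_h)Q_{h+1,j}.$$
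The binary expansion of $t-1$ gives $\xi_t=\xi_1Q_{1,t}+\sum_{j:\,j\le t<j+\ell_j}Z_jQ_{j,t}$. Hence
$$\sum_{h<\sigma}r_h+U^r_\sigma(x_\sigma)=\sum_t\xi_t\bar r_t=U_1^r(x_1)+\sum_jZ_j\theta^r_j,\qquad\theta^r_j=\sum_{j\le t<j+\ell_j,\ t\le H}Q_{j,t}\bar r_t.$$
The stacked vector $\theta^r$ is nonnegative, and $\|\theta^r\|_1\le X\sum_j\ell_j\lesssim XH$.

If $\eta\ell_j>1$, set $\Xi_j=Z_j$, which has $\ell_1$-norm at most $2$. Otherwise, obtain $\Xi_j\equiv Z_j$ by replacing $\delta_{x_{h+1}}$ with $P_h^\phi(\cdot|s_h,a_h)$ in all terms before the first new state of $[i,j)$. Each replaced term has $\ell_1$-norm at most $2\eta$. The other terms telescope to a vector of $\ell_1$-norm at most $2$. They vanish unless $[i,j)$ contains a new state before $\sigma$.

Intervals with the same $\ell_j=\ell$ are disjoint, so
$$\sum_{j:\,\ell_j=\ell}\|\Xi_j\|_2^2\le8(H/\ell)\min(1,\eta\ell)^2+8J\le8(\eta H+J).$$
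Thus $\|\Xi\|_2\lesssim\sqrt{J+\eta H}$, and
$$R_r\equiv\langle\theta^r,\Xi\rangle+(W^r_\sigma-U^r_\sigma)(x_\sigma)+\Big(\sum_{h\ge\sigma}r_h-W^r_\sigma(x_\sigma)\Big).\tag{8}$$

**Step 2: covers.** Call a family $(f^r)$ *$(\Lambda,\kappa)$-compressible* if, for every $\gamma>0$, there is a fixed collection $\mathcal Y_\gamma\ni0$ of predictable sequences such that $\log|\mathcal Y_\gamma|\le\Lambda/\gamma$ and, on our event,
$$\min_{Y\in\mathcal Y_\gamma}\mathsf M(|f^r-Y|-\gamma)_+\le\Lambda+\kappa(r)\quad\text{for all }r.$$
A sum of $L$ such families is $(L\sum_i\Lambda_i,\sum_i\kappa_i)$-compressible, by using accuracy $\gamma/L$ for each. We treat the images under $\Gamma$ of the three terms in (8).

*First term.* Let $\|\Xi\|_2\le b$ and $\|\theta^r\|_1\le B$. Apply Lemma 5 to $g=\Gamma\Xi$. Replacing $g$ by $\tilde g$ costs $\widetilde O(Bb)$ in $\mathsf M$. If $\gamma\ge6b\iota B$, take $\mathcal Y_\gamma=\{0\}$.

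Otherwise, round the coordinates of $\theta^r$ independently and without bias to neighboring multiples of $\beta=\gamma/(6b\iota^{3/2})$. Call the result $y$. At every trajectory, Hoeffding's inequality gives
$$\mathbb P\big(|\langle y-\theta^r,\tilde g\rangle|>t\big)\le2e^{-2\iota t^2/\gamma^2}.$$
So the expected value of $\mathsf M(|\langle y-\theta^r,\tilde g\rangle|-\gamma)_+$ is at most $\gamma$. By Markov's inequality, some $y$ has error at most $3\gamma\lesssim Bb$ and satisfies $\|y\|_1\le3B$. There are at most $(XH+1)^{3B/\beta}$ nonnegative grid vectors with this norm bound. The family is therefore $(\widetilde O(XH\sqrt{J+\eta H}),0)$-compressible.

*Second term.* Rounding $W^r_h$ and $U^r_h$ at every $\ell$-th step determines this term up to $O(\ell)$, by nonexpansiveness. Rounding at every step determines it up to $2\zeta$. Telescope over the resulting nets for dyadic $\ell$. Up to a remainder $F$ with $\mathsf M|\Gamma F|\le1$, we obtain $O(\iota)$ families. Each consists of at most $e^K$ functions bounded by some $b$, with $bK\lesssim XH$.

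For such a family, take $\mathcal Y_\gamma=\{0\}$ when $\gamma\ge6b\iota$. Otherwise, also include the images under $\Gamma$ of all its members. By Lemma 5, the second term is $(\widetilde O(XH),0)$-compressible.

*Third term.* Consider one layer, write $g_v=\Gamma F^r_v$, and fix $c\in(0,1]$. Keep each index independently with probability $p=\min\{1,b/(c\gamma)\}$, and set $Y=p^{-1}\sum_{v\text{ kept}}\tilde g_v$. Its mean is $\sum_v\tilde g_v$, and its variance is at most $(c\gamma/b)\sum_v\tilde g_v^2$.

Some outcome keeps at most $3qp$ indices and has squared error in $\mathsf M$ at most three times the mean. Since $(|z|-\gamma)_+\le z^2/(4\gamma)$, Lemma 5 gives
$$\mathsf M\Big(\Big|\sum_vg_v-Y\Big|-\gamma\Big)_+\le\widetilde O(qbK)+3c\cdot\text{energy}.$$
There are at most $(1+qe^K)^{3qp}$ possible sequences $Y$, including zero.

By Lemma 6 and the sum rule, $\Gamma R_r$ is $(\Lambda,\kappa)$-compressible with
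$$1\le\Lambda\lesssim XH\big(\sqrt{J+\eta H}+1/c\big),\qquad\kappa(r)=O(c\iota)\big(\Delta(r)+\omega N_\sigma\big).\tag{9}$$
We will use $J=\max\{1,\lceil\sqrt\omega\,\rceil\}$ and $c=1/(C'\iota^2\sqrt J)$.

**Step 3: from covers to feasibility.** Write $f=\Gamma R_r$. Since $|\mathcal Y_{2\Lambda}|<2$, we have $\mathsf M(|f|-2\Lambda)_+\le\Lambda+\kappa$.

Let $T=\lceil\log_2(4m\Lambda)\rceil=O(\iota)$ and $\alpha=1/(16T)$. Let $\mathrm{clip}_t$ be projection onto $[-t,t]$. For $\gamma=2^{-i}\Lambda$ with $1\le i\le T$, put $\chi_\gamma=\mathrm{clip}_{4\gamma}-\mathrm{clip}_{2\gamma}$. These functions sum to $\mathrm{clip}_{2\Lambda}$ up to an error of $1/(2m)$. Each is nondecreasing, $1$-Lipschitz, bounded by $2\gamma$, and zero on $[-2\gamma,2\gamma]$.

Take the best $Y\in\mathcal Y_{\alpha\gamma}$. Put $E=(|f-Y|-\alpha\gamma)_+$ and $w=\chi_\gamma(Y+\alpha\gamma)$. Then
$$\chi_\gamma(f)-E\le w\le\chi_\gamma(f)+2\alpha\gamma\mathbf 1\{|f|>\gamma\}+E,\qquad|w|\le2\gamma\mathbf 1\{|f|>\gamma\}+E.$$
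Apply (5) to all possible $w$ with $\lambda=\alpha/(2\gamma)$, noting that $\lambda w^2\le\alpha|w|$. Together with (3), this gives
$$(\mathsf S-\mathsf E)\chi_\gamma(f)\le8\alpha\Delta(r)+2(\Lambda+\kappa)+2\Lambda/\alpha^2+2\gamma\iota/\alpha.$$
Sum over $\gamma$ and use $\mathsf Ef=0$:
$$\mathsf Sf\le\Delta(r)/2+O(\iota)\kappa(r)+\widetilde O(\Lambda).$$
For a large constant $C'$, (3) and (9) now give
$$m\,\varepsilon_{\rm FEA}\lesssim XH\big(\sqrt{J+\eta H}+\omega J^{-3/2}\big)\lesssim XH\big(\sqrt{1+\eta H}+\omega^{1/4}\big).\qquad∎$$

### A.6 Proof of Lemma 4 and Theorem 1

**Lemma 4.** We use the following guarantee of RF-Express (Ménard et al., 2021; see Xu et al., 2023, Lemma 2). In any finite MDP, polynomially many episodes yield, with probability $1-\delta$, occupancy estimates with $\sum_h\|\hat d^\pi_h-d^\pi_h\|_1\le\alpha$ for all Markov policies $\pi$. An artificial first step handles the unknown $\rho$.

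Apply this after augmenting each state with the preceding state and action. Choose any model $(\rho',P')$ that satisfies the transition condition and agrees with these estimates to within $\alpha$. The true model is a candidate.

Under every Markov policy, the laws of $(s_h,a_h,s_{h+1})$ in the two models differ by at most $2\alpha$ in total $\ell_1$-distance, as do the laws of $(s_h,a_h)$. Therefore
$$\|\rho-\rho'\|_1\le2\alpha,\qquad\sum_h\mathbb E^\pi\|P_h(\cdot|s_h,a_h)-P'_h(\cdot|s_h,a_h)\|_1\le4\alpha.$$
A stepwise coupling bounds the total variation between trajectories by $3\alpha$. Take $\alpha=\delta/(3m)$. ∎

**Theorem 1.** First assume known transitions, and condition on $\mathcal D_0$. Let $\Theta$ be the finite set of pairs consisting of an admissible expert and a reward in $\mathcal R$ whose entries are multiples of $1/m$.

For any distribution on $\Theta$, use its expert marginal as the prior in (2). By Lemmas 1–3, the resulting rule violates the claimed bound with average probability at most $2\delta$.

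Consider the game in which the learner picks such a rule, nature picks an element of $\Theta$, and the payoff is the probability of violation. There are finitely many datasets, hence finitely many distinct payoff vectors. The minimax theorem gives a mixture of rules whose violation probability is at most $2\delta$ on every element of $\Theta$.

For an arbitrary reward, round its entries down. In the shared case, also set the unrecorded entries to zero. This cannot increase the learner's value, and it lowers an admissible expert's value by at most $H/m+\bar N\lesssim XH/m$. By Lemma 2, the total failure probability is at most $3\delta$.

Finally, using the model of Lemma 4 changes the law of the $2m$ demonstrations by at most $2\delta$, and each value by at most $H\delta/m$. Rescaling $\delta$ completes the proof. ∎

## B Proof of Results in Section 6

### B.1 Common Construction

Use actions $\pm1$, with any further actions acting as $-1$. Each instance has a zero-reward *hub* and $M\le m$ *entrances*, each of which is a state at a given step. Choose $\rho$ and action-independent hub transitions so that an episode takes each entrance with probability exactly $1/m$. No episode returns to the hub. States that cannot occur at a step are treated as copies of the hub. Unless stated otherwise, rewards are zero and the expert plays $+1$.

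The demonstrations miss a given entrance with probability $(1-1/m)^m\ge1/4$.

**Lemma 7.** Draw an instance at random. Suppose that, conditional on taking entrance $i$, the output policy loses at least $Lp_i$ relative to the expert, where $p_i\in[0,1]$ and $\mathbb Ep_i\ge1/16$. Then, on some fixed instance, the gap is at least $LM/(32m)$ with probability at least $1/32$.

*Proof.* The average of the $p_i$ lies in $[0,1]$ and has mean at least $1/16$. It is therefore at least $1/32$ with probability at least $1/32$. ∎

Several instances arrange entrances in *groups* of size $k$, a power of two. Within a group, the expert plays independent uniform signs $u_1,\dots,u_k$. Let $z_1,\dots,z_k$ be the rows of a Hadamard matrix, and put
$$\mu_k=\sqrt{\frac{k}{2\log(32k)}},\qquad\theta=\frac{\mu_k}k\sum_iu_iz_i,\qquad\text{so that}\quad\langle\theta,z_i\rangle=\mu_ku_i.$$
Call the group *good* if $\|\theta\|_\infty\le1$, and otherwise reset $\theta=0$. By Hoeffding's inequality, it is good with probability at least $15/16$.

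Neither the transitions nor the abstractions will depend on the signs, and $u_i$ will affect only demonstrations through entrance $i$. Let $p_i$ be the learner's probability of playing $-u_i$ there, multiplied by the indicator that the group is good. Then $\mathbb Ep_i\ge1/8-1/16=1/16$.

### B.2 Proof of Theorem 2

It suffices to prove each term separately.

**The term $XH$.** Use $\lfloor(X-1)/3\rfloor$ entrances at step 1, each with its own two absorbing states. Action $v$ leads to the state labelled $v$. The state labelled by the expert's uniform sign pays one per step. Both abstractions are the identity. Lemma 7 applies with $L=H-1$.

**The term $\sqrt XH^{3/2}$.** Again use identity abstractions. Place $X-3$ entrances at each step $h\le\lfloor H/2\rfloor$. At all of them, action $v$ leads to a common absorbing state $v$. The expert's signs are independent and uniform. An independent uniform sign selects the absorbing state that pays one at every step after $\lfloor H/2\rfloor$.

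The number $N$ of missed entrances is at least $M/8$ with probability at least $1/7$. Given the data and the output, the gap is $\pm\lceil H/2\rceil(Z+z)/(2m)$. Here $z$ is fixed, $Z$ is a sum of $N$ independent signs, and the outer sign is independent and uniform. The Paley–Zygmund inequality and symmetry give $\mathbb P(Z\ge\sqrt N/2)\ge3/32$. The gap is thus $\Omega(H\sqrt M/m)$ with probability at least $\frac17\cdot\frac12\cdot\frac3{32}>\frac1{150}$.

**Shared abstraction: a slow leak.** Assume $\eta H\ge8$, since otherwise the term $XH$ suffices. Let $\ell=\lceil2/\eta\rceil$, and let $k$ be the largest power of two with $k\ell\le H/2$. Then $k\ge\eta H/12$ and $k\ell\ge H/4$.

Use $\lfloor(X-1)/3\rfloor$ groups. Each has an entrance class and two classes $y=\pm1$. Entrance $i$ occurs at step $i$. After action $v$ there, the ground state is $(i,v,y)$, of which the abstraction retains only $y$ and the group. Later actions have no effect.

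Divide the steps $k+1,\dots,k+k\ell$ into $k$ blocks of length $\ell$. On a transition within block $t$, set $y$ to $vz_{it}$ with probability $\eta$, and keep it otherwise. On all other transitions, draw $y$ uniformly. The reward in block $t$ is $(1+\theta_ty)/2$. Assumption 1 holds with $\psi=\phi$.

The sum of $y$ over block $t$ has mean $wvz_{it}$, where
$$w=\sum_{s=0}^{\ell-1}\big(1-(1-\eta)^s\big)\ge\ell-1/\eta\ge\ell/2.$$
The expected return is therefore a constant plus $wv\langle\theta,z_i\rangle/2$. The expert is optimal, and a wrong sign in a good group loses $L=w\mu_k$. Since $M=\Omega(Xk)$, Lemma 7 gives the gap $\Omega\big(XH\sqrt{\eta H/\log H}/m\big)$.

**Two abstractions: a hidden penalty.** Assume $\omega\ge64$, since otherwise the term $XH$ suffices. Let $k$ be the largest power of two with $k\le\omega/64$, and put $\eta'=\omega/H^2\le\min\{\eta,1/H\}$.

The $\phi$-classes are the hub, $X-3$ lanes, *alive* and *dead*. The episode begins with $\lfloor H/(4k)\rfloor$ windows of $2k$ steps. Each lane and window form a group, whose entrances occupy the first $k$ steps of the window. An episode stays in its lane until the window ends and then becomes alive. At step $k+t$ of the window, for $1\le t\le k$, action $a$ in the lane pays $(1+\theta_ta)/2$.

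The ground state records the entrance $i$, the action $v$ taken there, and a flag. The flag is raised if the action at some step $k+t$ differs from $vz_{it}$. Alive states pay one. A flagged alive state moves to the absorbing dead state with probability $\eta'$ per step, and an unflagged one stays alive.

The expert plays $u_i$ at the entrance and $vz_{it}$ at step $k+t$. Let $\psi$ label entrances by their lane and all other states by the expert's action. This map does not depend on the signs $u_i$, and Assumption 1 holds.

At least $H/2$ steps remain after any window. Raising the flag therefore costs at least
$$\sum_{0\le s<H/2}\big(1-(1-\eta')^s\big)\ge\sum_{0\le s<H/2}\frac{\eta's}2\ge\frac\omega{32}.\tag{10}$$
This is at least $2k$, whereas the lane pays at most $k$. Hence the expert is optimal. A wrong sign in a good group loses $\mu_k$ without the flag, and at least $k\ge\mu_k$ with it. Since $M\ge(X-3)H/8$, Lemma 7 gives the gap $\Omega\big(XH\sqrt{\omega/\log H}/m\big)$. ∎

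### B.3 Proof of Proposition 1

Use the same $\phi$-classes and the same $\eta'=\omega/H^2$, now with $\lfloor H/(2t)\rfloor$ windows of length $t$. Each lane has one entrance at the start of each window, with an independent uniform key in $\{\pm1\}^t$.

The ground state records the entrance and all actions taken in the window. This requires $O(XHn)$ states. After the window, the episode becomes alive and earns one per step while alive. It dies at rate $\eta'$ unless the recorded actions equal the key. The expert plays the key. Its action depends only on the step and the class, so the abstraction is shared.

Suppose the demonstrations miss entrance $i$. Until some episode plays its key, all observations can be coupled with those in an environment where that entrance has no correct key. Among the $n$ training episodes and one run of the output policy through $i$, the key is thus played with probability at most $(n+1)2^{-t}\le1/2$.

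Let $p_i$ be the output policy's probability of missing the key. Then $\mathbb Ep_i\ge1/8$. By (10), Lemma 7 applies with $L=\omega/32$ and $M\ge(X-3)H/(4t)$. ∎
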